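# A SHORT PROOF OF THE FREE ENERGY CLT FOR TWO SPIN SYSTEMS AT HIGH TEMPERATURE

Claude

*Autonomous unpublished manuscript*

We give a self-contained proof of the two central limit theorems in Tindel's paper *On the stochastic calculus method for spins systems*. The SK model with external field is treated for $\beta<1/2$. The perceptron is treated for any bounded Borel potential at small pattern density, by interpolating between a Poisson number of patterns and a random field. The limiting variance printed in that paper for the perceptron is incorrect, and we prove the theorem with the correct value.

**1. Introduction.** Let $\Sigma_N=\{-1,1\}^N$. Given a Hamiltonian $H$ on $\Sigma_N$, write $Z=\sum_\sigma e^{-H(\sigma)}$, and let $\rho$ denote the average over independent replicas $\sigma^1,\sigma^2,\dots$ drawn from the Gibbs measure $Z^{-1}e^{-H}$. The overlap of two replicas is $R_{l,l'}=N^{-1}\sum_{i\le N}\sigma_i^l\sigma_i^{l'}$. The Sherrington–Kirkpatrick (SK) model corresponds to

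$$-H_N(\sigma)=\frac{\beta}{N^{1/2}}\sum_{i<j}g_{i,j}\sigma_i\sigma_j+h\sum_{i\le N}\sigma_i,\tag{1}$$

and the perceptron with $M=\alpha N$ patterns and bounded potential $u$ corresponds to

$$-H_{N,M}(\sigma)=\sum_{k\le M}u(S_k(\sigma)),\qquad S_k(\sigma)=\frac1{N^{1/2}}\sum_{i\le N}g_{i,k}\sigma_i.\tag{2}$$

The $g$'s are independent standard Gaussian variables. We call the two partition functions $Z_N$ and $Z_{N,M}$, and study the fluctuations of their logarithms on the scale $N^{1/2}$.

For the SK model at high temperature, Guerra and Toninelli [6] proved that these fluctuations are Gaussian by differentiating the characteristic function along an interpolating path. Tindel [11, Theorem 2.6] recovered this by Itô calculus and the cavity method, for $\beta$ below a constant $\beta_0<0.045$. Both proofs need concentration of the overlap along the path, and for $\beta<1/2$ the quickest way to it is an argument of Latała [10, Section 1.4]. With heavier tools, Kusuoka and Nakajima [7] obtain this concentration in the whole strict de Almeida–Thouless region. Chen, Dey and Panchenko [2] prove a CLT around the mean at every temperature when $h\ne0$.

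The new result of [11] is its Theorem 3.2, the CLT for the perceptron at small $\alpha$. Its proof imports overlap concentration and the replica-symmetric formula from [9, Chapter 3], assumes bounds on six derivatives of $u$, and uses two further cavity estimates that are only sketched. We know of no other proof. The small-density results of [1] concern the limit of the free energy, and the fluctuation results of [4] concern even potentials, on a smaller scale.

Our main contribution is a proof of the perceptron CLT that needs no prior result on the model and no regularity of $u$. The centering and scaling are those of [11]. The variance is different, and Remark 3.3 shows that the printed value cannot be kept.

The idea is that adding one pattern has the same effect on Gibbs averages as adding a small Gaussian field, up to an error quadratic in $R_{1,2}-q$, where $q$ is the limiting overlap. We therefore let patterns arrive at a constant rate while a field is removed at the matching rate. Only the quadratic error survives, as in the SK model. One differential identity for $\mathbf E[Z^s\rho(f)]$ then gives both the overlap bound, when $s=0$, and the CLT, when $f=1$ and $s$ is imaginary.

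Several ingredients are borrowed. Lemma 2.2 is Latała's argument, and following the characteristic function along the path is the method of [6]. For the SK model we claim no new idea, only the economy of obtaining both steps from one computation. Adding one pattern at a time appears in [9, 11]. Poisson interpolation, combined with a power series in replicas, comes from the theory of diluted models [5, 8]. The stochastic calculus of [3, 11] is not used.

Section 2 proves the two lemmas common to both models and applies them to the SK model. Section 3.1 states the perceptron theorem and Section 3.2 proves it.

Throughout, $z,z_i,\eta,\hat\eta,\hat\eta^l$ are standard Gaussian variables, independent of each other and of the $g$'s, and $\iota=(-1)^{1/2}$. The letter $\kappa$ denotes a constant independent of $N$, not necessarily the same at each occurrence. A Gaussian law may have variance zero.

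**2. The Sherrington–Kirkpatrick case.** Given $q\in[0,1]$, put

$$\delta_{l,l'}=R_{l,l'}-q,\qquad f_\lambda=\exp(\lambda N\delta_{1,2}^2)\quad(\lambda\ge0).$$

For a symmetric function $c$ on $\Sigma_N^2$ and $s\in\mathbb C$, write $c_{l,l'}=c(\sigma^l,\sigma^{l'})$ and

$$\Gamma_sc=c_{1,2}+(s-2)(c_{1,3}+c_{2,3})+\binom{s-2}{2}c_{3,4}.$$

The coefficients add up to $\binom s2=s(s-1)/2$, so

$$\Gamma_s1=\binom s2,\qquad \rho(\Gamma_sc)=\binom s2\rho(c_{1,2}).\tag{3}$$

2.1. *The path and the overlap.* We begin with the derivative along a Gaussian path.

LEMMA 2.1. *For $t\in[0,1]$, let $H_t$ be a Gaussian Hamiltonian whose mean does not depend on $t$ and whose covariance is $C+tc$, where $c(\sigma,\sigma)=d$ for all $\sigma$. Then, for $s\in\iota\mathbb R$ and $f:\Sigma_N^2\to\mathbb R$,*

$$\partial_t\mathbf E[Z_t^s\rho_t(f)]=\mathbf E\big[Z_t^s\rho_t\big(f\cdot(sd/2+\Gamma_sc)\big)\big].$$

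PROOF. In the variables $x_\sigma=-H_t(\sigma)$, the function

$$F(x)=Z^s\rho(f)=Z^{s-2}\sum_{\sigma^1,\sigma^2}f(\sigma^1,\sigma^2)e^{x_{\sigma^1}+x_{\sigma^2}}$$

is bounded and has bounded derivatives. Gaussian integration by parts gives

$$\partial_t\mathbf E[F]=\tfrac12\sum_{\sigma,\sigma'}c(\sigma,\sigma')\,\mathbf E[\partial_{x_\sigma}\partial_{x_{\sigma'}}F].$$

When both derivatives act on the sum in $F$, the function $f$ is multiplied by $d+c_{1,2}$. When one acts on each factor, it is multiplied by $(s-2)(c_{1,3}+c_{2,3})$. When both act on $Z^{s-2}$, it is multiplied by $(s-2)d/2+\binom{s-2}2c_{3,4}$. These three terms add up to $sd/2+\Gamma_sc$. □

LEMMA 2.2. (i) *For any probability measure on $\Sigma_N$, any $\lambda\ge0$ and $l\ne l'$,*

$$\rho(f_\lambda\delta_{l,l'}^2)\le\rho(f_\lambda\delta_{1,2}^2).$$

(ii) *Let $(H_t)_{t\in[0,1]}$ be random Hamiltonians such that $t\mapsto\mathbf E[\rho_t(f)]$ is $C^1$ for every $f:\Sigma_N^2\to\mathbb R$. Suppose that $-H_0(\sigma)=\sum_i(r^{1/2}z_i+h)\sigma_i$ with $q=\mathbf E[\tanh^2(r^{1/2}z+h)]$, and that for some $a\in[0,1/2)$,*

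$$\partial_t\mathbf E[\rho_t(f_\lambda)]\le aN\,\mathbf E[\rho_t(f_\lambda\delta_{1,2}^2)]\qquad\text{for all }\lambda\ge0,\ t\in[0,1].\tag{4}$$

*Then $\mathbf E[\rho_t(\delta_{1,2}^2)]\le\kappa/N$ for all $t\in[0,1]$, where $\kappa$ depends only on $a$.*

PROOF. (i) The variables $X=N\delta_{1,2}^2$ and $X'=N\delta_{l,l'}^2$ have the same law under $\rho$. This settles the case $\lambda=0$. For $\lambda>0$, average the convexity inequality $\lambda e^{\lambda X}(X'-X)\le e^{\lambda X'}-e^{\lambda X}$.

(ii) Fix $\lambda\in(a,1/2)$. Under $\mathbf E\rho_0$, the products $\sigma_i^1\sigma_i^2$ are independent signs with mean $q$. Hoeffding's lemma thus gives $\mathbf E[\rho_0(e^{yN^{1/2}\delta_{1,2}})]\le e^{y^2/2}$ for real $y$. Taking $y=(2\lambda)^{1/2}z$ and averaging over $z$, we get $\mathbf E[\rho_0(f_\lambda)]\le(1-2\lambda)^{-1/2}$. By (4), the function $t\mapsto\mathbf E[\rho_t(f_{\lambda-at})]$ is nonincreasing. Hence

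$$(\lambda-a)N\,\mathbf E[\rho_t(\delta_{1,2}^2)]\le\mathbf E[\rho_t(f_{\lambda-at})]\le(1-2\lambda)^{-1/2}.\qquad\square$$

For the SK model, let $q\in[0,1]$ solve $q=\mathbf E[\tanh^2(\beta q^{1/2}z+h)]$. A solution exists by the intermediate value theorem. We use the standard path

$$-H_t(\sigma)=\frac{\beta t^{1/2}}{N^{1/2}}\sum_{i<j}g_{i,j}\sigma_i\sigma_j+\sum_{i\le N}\big(\beta((1-t)q)^{1/2}z_i+h\big)\sigma_i.$$

PROPOSITION 2.3. *For $s\in\iota\mathbb R$ and $f:\Sigma_N^2\to\mathbb R$,*

$$\partial_t\mathbf E[Z_t^s\rho_t(f)]=\gamma\,\mathbf E[Z_t^s\rho_t(f)]+\frac{\beta^2N}{2}\mathbf E\big[Z_t^s\rho_t(f\,\Gamma_s(\delta^2))\big],\tag{5}$$

*where $\gamma=\frac{\beta^2}{4}\big(sN(1-q)^2-s^2(Nq^2+1)\big)$. If $0<\beta<1/2$, then $\mathbf E[\rho_t(\delta_{1,2}^2)]\le\kappa/N$ for all $t\in[0,1]$.*

PROOF. Lemma 2.1 applies with

$$c_{1,2}=\frac{\beta^2}2(NR_{1,2}^2-1)-\beta^2qNR_{1,2}=\frac{\beta^2}{2}\big(N\delta_{1,2}^2-(Nq^2+1)\big),$$

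and $d$ is obtained by replacing $\delta_{1,2}$ with $1-q$. Since $s/2+\Gamma_s1=s^2/2$, this gives (5). At $s=0$ we have $\gamma=0$ and $\Gamma_0(\delta^2)\le\delta_{1,2}^2+3\delta_{3,4}^2$. By Lemma 2.2(i), inequality (4) holds with $a=2\beta^2<1/2$, and Lemma 2.2(ii) applies. □

2.2. *Fluctuations of the free energy.* The following statement contains Theorem 2.6 of [11].

THEOREM 2.4. *Let $0<\beta<1/2$ and $h\in\mathbb R$. Put $\zeta=\log(2\cosh(\beta q^{1/2}z+h))$ and $\Phi_{\rm SK}=\mathbf E[\zeta]+\beta^2(1-q)^2/4$. Then*

$$N^{1/2}\Big(\frac{\log Z_N}{N}-\Phi_{\rm SK}\Big)\xrightarrow{(\mathcal L)}\mathcal N(0,\tau^2),\qquad \tau^2=\operatorname{Var}(\zeta)-\frac{\beta^2q^2}{2}.$$

PROOF. Fix $v\in\mathbb R$, and let $s=\iota vN^{-1/2}$ and $\psi(t)=\mathbf E[Z_t^s]$. Since $|Z_t^s|=1$, Proposition 2.3 with $f=1$ and (3) give $|\psi'-\gamma\psi|\le\kappa N^{-1/2}$. The real part of $\gamma$ is $v^2\beta^2(q^2+1/N)/4$, which is bounded. Integrating $(e^{-\gamma t}\psi)'$ therefore yields

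$$\psi(1)=e^\gamma\psi(0)+O(N^{-1/2}).$$

Multiplying by $e^{-sN\Phi_{\rm SK}}$, we obtain

$$\mathbf E\big[e^{s(\log Z_N-N\Phi_{\rm SK})}\big]=e^{v^2\beta^2q^2/4}\,\mathbf E\big[e^{s(\zeta-\mathbf E[\zeta])}\big]^N+O(N^{-1/2}).$$

The right-hand side tends to $e^{-\tau^2v^2/2}$, and Lévy's continuity theorem applies. □

**3. The perceptron case.** We follow the same plan for (2). The work lies in finding an identity that can replace (5).

3.1. *Statement of the theorem.* Our only assumption is the following.

(H) *The function $u$ is Borel measurable, $|u|\le D$, and $1000\,\alpha e^{10D}\le1$.*

This follows from hypothesis (H1) of [11], which requires $L\alpha e^{LD}\le1$ for a large constant $L$. Hypothesis (H2) of [11], on the derivatives of $u$, is not needed.

Put $U=e^u$. For $q\in[0,1)$, let $\theta=q^{1/2}\eta+(1-q)^{1/2}\hat\eta$, let $\hat{\mathbf E}$ be the conditional expectation given $\eta$, and set

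$$A=\hat{\mathbf E}[U(\theta)],\qquad B=(1-q)^{-1/2}\,\hat{\mathbf E}[\hat\eta\,U(\theta)].$$

The replica-symmetric equations, numbered (18) in [11], are

$$q=\mathbf E[\tanh^2(r^{1/2}z)],\qquad r=\alpha\,\mathbf E[B^2/A^2].\tag{6}$$

LEMMA 3.1. *Under* (H), *the system (6) has a solution in $[0,1]^2$. Every such solution satisfies $q\le1/2$ and $B^2/A^2\le2e^{4D}$.*

PROOF. For $r\in[0,1]$, define $q$ by the first equation. From $\cosh x\le e^{x^2/2}$ we get $q\le1-\mathbf E[e^{-z^2}]=1-3^{-1/2}<1/2$, and hence $B^2/A^2\le2e^{4D}$. The variables $A$ and $B$ depend continuously on $q$, being integrals of $U$ against a Gaussian kernel and its derivative. So $r\mapsto\alpha\mathbf E[B^2/A^2]$ maps $[0,1]$ continuously into itself and has a fixed point. □

Fix such a solution. Its uniqueness will follow from Proposition 3.6. Define

$$\zeta=\log(2\cosh(r^{1/2}z)),\qquad\xi=\log A,\qquad\Phi=\mathbf E[\zeta]-\tfrac12r(1-q)+\alpha\mathbf E[\xi].$$

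This $\Phi$ is the centering $\Phi(M)$ of [11].

THEOREM 3.2. *Assume* (H), *let $M=\alpha N$ be a positive integer, and set*

$$Y_N=N^{1/2}\Big(\frac{\log Z_{N,M}}N-\Phi\Big),\qquad\tau^2=\operatorname{Var}(\zeta)+\alpha\operatorname{Var}(\xi)-qr.\tag{7}$$

*For every $v\in\mathbb R$ there is a constant $\kappa$, depending only on $v$ and $D$, such that*

$$\big|\mathbf E[e^{\iota vY_N}]-e^{-\tau^2v^2/2}\big|\le\kappa N^{-1/2}.\tag{8}$$

*In particular, for fixed $u$ and $\alpha$, $Y_N$ converges in law to $\mathcal N(0,\tau^2)$.*

Since (8) is uniform in $u$ and $\alpha$, it also covers potentials that depend on $N$, which (H2) of [11] allows.

REMARK 3.3. Let $Q(x)$ be the value of $\operatorname{Var}(\xi)$ at density $x$. The variance stated in [11] is $\alpha^{-1}\int_0^\alpha Q(x)\,dx$. To see that it differs from (7), take $u=\frac14\tanh$, which meets the hypotheses of [11] for small $\alpha$. Let $\phi_1,\phi_2$ be the first two derivatives at $0$ of $x\mapsto\log\mathbf E[U(x+z)]$. Then $\phi_1>0$, and as $\alpha\to0$,

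$$q\sim r\sim\alpha\phi_1^2,\qquad Q(\alpha)\sim\phi_1^2q\sim\alpha\phi_1^4.$$

The printed variance is thus asymptotic to $\alpha\phi_1^4/2$, whereas each of the three terms of $\tau^2$ is $O(\alpha^2)$.

Deleting the factor $\alpha^{-1}$ does not repair the formula. Taylor expansion gives

$$q=r-2r^2+O(r^3),\qquad r/\alpha=\phi_1^2+(\phi_2^2-2\phi_1^2\phi_2)q+O(q^2),$$

$$\operatorname{Var}(\zeta)=\tfrac12r^2-r^3+O(r^4),\qquad\operatorname{Var}(\xi)=\phi_1^2q+(\tfrac12\phi_2^2-2\phi_1^2\phi_2)q^2+O(q^3),$$

and therefore

$$\tau^2-\int_0^\alpha Q(x)\,dx=-\tfrac13\phi_1^6(1+2\phi_2)\alpha^3+O(\alpha^4).$$

The coefficient is not zero, because $1+\phi_2$ is the variance of the Gaussian law tilted by $U$, which is at least $e^{-1/2}>1/2$.

As a check on (7), consider the unbounded but solvable case $u(x)=x$. There $r=\alpha$, and $\log Z_{N,M}$ is a sum of $N$ independent copies of $\zeta$. Also $\alpha\operatorname{Var}(\xi)=qr$, so (7) gives the exact variance.

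3.2. *Proof of the theorem.* Adding a constant to $u$ changes none of $q$, $r$, $Y_N$ and $\tau^2$. We may therefore assume that $\mathbf E[\xi]=0$, keeping from the bound on $u$ only that $\sup u-\inf u\le2D$. In particular $|\xi|\le2D$.

The first lemma explains why $u$ need not be smooth: we expand the Gaussian density instead of the integrand. Write $\theta^l=q^{1/2}\eta+(1-q)^{1/2}\hat\eta^l$.

LEMMA 3.4. *Let $0\le q\le1/2$, and let $S=(S^1,\dots,S^n)$ be a centered Gaussian vector with unit variances and covariances $q+\delta_{l,l'}$ for $l\neq l'$. For every bounded Borel function $F$ on $\mathbb R^n$,*

$$\Big|\mathbf E[F(S)]-\mathbf E\Big[F(\theta^1,\dots,\theta^n)\Big(1+\sum_{l<l'}\frac{\delta_{l,l'}}{1-q}\hat\eta^l\hat\eta^{l'}\Big)\Big]\Big|\le40\sup|F|\sum_{l<l'}\delta_{l,l'}^2.$$

PROOF. Assume $\sup|F|=1$. Let $T$ be the symmetric matrix with zero diagonal and off-diagonal entries $\delta_{l,l'}/(1-q)$, and put $x=\operatorname{tr}(T^2)$. Since $x\le8\sum_{l<l'}\delta_{l,l'}^2$, it suffices to bound the left-hand side by $5x$.

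The functions $1$ and $y_ly_{l'}$, $l<l'$, are orthonormal under $\mathcal N(0,I)$. So the left-hand side is always at most $2+(x/2)^{1/2}$, which is at most $5x$ if $x\ge1/2$.

If $x<1/2$, the eigenvalues of $T$ lie in $(-1,1)$. The vector $S$ has the law of $(q^{1/2}\eta+(1-q)^{1/2}y_l)_{l\le n}$, where $y\sim\mathcal N(0,I+T)$ is independent of $\eta$. Let $w$ be the density of $y$ with respect to $\mathcal N(0,I)$. Diagonalizing $T$ gives

$$\|w\|_2^2=\det(I-T^2)^{-1/2}\le(1-x)^{-1/2}.$$

The coefficients of $w$ on $1$ and on $y_ly_{l'}$ are $1$ and $T_{l,l'}$. By Pythagoras' theorem,

$$\Big\|w-1-\sum_{l<l'}T_{l,l'}y_ly_{l'}\Big\|_2^2\le(1-x)^{-1/2}-1-\frac x2\le x^2.$$

The Cauchy–Schwarz inequality, applied conditionally on $\eta$, now bounds the left-hand side by $x$. □

Next we add one pattern to an arbitrary system. Let $\rho$ be the replica average of a fixed probability measure on $\Sigma_N$. Let $g_1,\dots,g_N$ be new independent standard Gaussian variables, and put $U^l=U(N^{-1/2}\sum_ig_i\sigma_i^l)$. Adding this pattern turns $Z^s\rho(f)$ into $Z^s\rho(U^1)^{s-2}\rho(fU^1U^2)$. Set

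$$b(s)=\mathbf E[A^{s-2}B^2],\qquad K=240\,e^{10D},$$

and define the remainder $\mathcal R(s,f)$ by

$$\mathbf E\big[\rho(U^1)^{s-2}\rho(fU^1U^2)\big]=\mathbf E[A^s]\,\rho(f)+b(s)\,\rho(f\,\Gamma_s\delta)+\mathcal R(s,f).\tag{9}$$

PROPOSITION 3.5. *For $s\in\iota[-1,1]$ and $\lambda\ge0$,*

$$|\mathcal R(s,f_\lambda)|\le K\rho(f_\lambda\delta_{1,2}^2),\qquad|\mathcal R(s,1)|\le K|s|\,\rho(\delta_{1,2}^2).$$

PROOF. Multiplying $U$ by a constant $c>0$ multiplies each term of (9) by $c^s$, which has modulus one. So in this proof we may assume $\varepsilon\le U\le1$, where $\varepsilon=e^{-2D}$. With this normalization we prove the first bound for all complex $|s|\le1$. The second then follows from the Schwarz lemma, because $\mathcal R(s,1)$ is entire in $s$ and vanishes at $s=0$ by (3).

For $\varepsilon\le y\le1$, write

$$y^{s-2}=\sum_{k\ge0}c_k(1-y)^k,\qquad|c_k|=\Big|\binom{s-2}{k}\Big|\le\binom{k+2}2.\tag{10}$$

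Taking $y=\rho(U^1)$ and using replicas, the left-hand side of (9) becomes

$$\sum_{k\ge0}c_k\,\rho\Big(f\;\mathbf E\Big[U^1U^2\prod_{l=3}^{k+2}(1-U^l)\Big]\Big).$$

Apply Lemma 3.4 to the inner expectation, with $n=k+2$ and $\sup|F|\le(1-\varepsilon)^k$. Given $\eta$, the $\theta^l$ are independent. A factor $U$ averages to $A$, or to $B$ when multiplied by $(1-q)^{-1/2}\hat\eta^l$. A factor $1-U$ averages to $1-A$ or to $-B$, respectively. By symmetry among the replicas $l\ge3$, the main term multiplying $c_k$ is

$$\begin{aligned}&\mathbf E[A^2(1-A)^k]\,\rho(f)+\mathbf E[B^2(1-A)^k]\,\rho(f\delta_{1,2})\\&\quad-k\,\mathbf E[AB^2(1-A)^{k-1}]\,\rho\big(f(\delta_{1,3}+\delta_{2,3})\big)+\binom k2\mathbf E[A^2B^2(1-A)^{k-2}]\,\rho(f\delta_{3,4}).\end{aligned}$$

Sum over $k$, using (10) and its first two derivatives at $y=A$. The result is $\mathbf E[A^s]\rho(f)+b(s)\rho(f\,\Gamma_s\delta)$. Thus $\mathcal R$ is the sum of the errors from Lemma 3.4. There are $\binom{k+2}2$ pairs of replicas in the $k$th term, so Lemma 2.2(i) gives

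$$|\mathcal R(s,f_\lambda)|\le40\sum_{k\ge0}\binom{k+2}2^2(1-\varepsilon)^k\,\rho(f_\lambda\delta_{1,2}^2).$$

Since $\binom{k+2}2^2\le6\binom{k+4}4$, the series is at most $6\varepsilon^{-5}$. □

We can now define the path. Let $\pi_t$ be a Poisson variable of mean $tM$, independent of all the Gaussian variables, and set

$$-H_t(\sigma)=\sum_{k\le\pi_t}u(S_k(\sigma))+((1-t)r)^{1/2}\sum_{i\le N}z_i\sigma_i,\qquad t\in[0,1].$$

Let $\mathcal R_t$ be the remainder in (9) for $\rho=\rho_t$.

PROPOSITION 3.6. *For $s\in\iota\mathbb R$ and $f:\Sigma_N^2\to\mathbb R$,*

$$\begin{aligned}\partial_t\mathbf E[Z_t^s\rho_t(f)]={}&\gamma\,\mathbf E[Z_t^s\rho_t(f)]+M\big(b(s)-b(0)\big)\mathbf E[Z_t^s\rho_t(f\,\Gamma_s\delta)]\\&+M\,\mathbf E[Z_t^s\mathcal R_t(s,f)],\end{aligned}\tag{11}$$

*where $\gamma=M(\mathbf E[A^s]-1)-\frac{Nr}2\big((1-q)s+qs^2\big)$. Under* (H), *there is an absolute constant $\kappa$ such that*

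$$\mathbf E[\rho_t(\delta_{1,2}^2)]\le\kappa/N,\qquad t\in[0,1].\tag{12}$$

PROOF. Write $\mathbf E[Z_t^s\rho_t(f)]=\sum_mP(\pi_t=m)G_m(t)$, where $G_m$ is the same expectation with exactly $m$ patterns. Conditionally on the patterns, Lemma 2.1 applies to $G_m$ with $c=-Nr(q+\delta)$ and $d=-Nr$. In particular $G_m$ and $G_m'$ are bounded uniformly in $m$ and $t$, so we may differentiate term by term. The derivatives $G_m'$ contribute

$$-\frac{Nr}2\big((1-q)s+qs^2\big)\mathbf E[Z_t^s\rho_t(f)]-Nr\,\mathbf E[Z_t^s\rho_t(f\,\Gamma_s\delta)].$$

The derivatives of the Poisson weights contribute $M\sum_mP(\pi_t=m)(G_{m+1}-G_m)$. By (9), this equals

$$M\,\mathbf E\Big[Z_t^s\Big((\mathbf E[A^s]-1)\rho_t(f)+b(s)\rho_t(f\,\Gamma_s\delta)+\mathcal R_t(s,f)\Big)\Big].$$

The second equation in (6) says that $Nr=Mb(0)$, and (11) follows.

At $s=0$, only the last term of (11) remains. By Proposition 3.5, inequality (4) holds with $a=1/4$, since $\alpha K\le1/4$. The first equation in (6) is the initial condition of Lemma 2.2(ii) with $h=0$, and that lemma gives (12). □

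The Hamiltonian $H_1$ does not involve $(q,r)$. Letting $N\to\infty$ in (12) at $t=1$, with $u$ and $\alpha$ fixed, shows that (6) has only one solution in $[0,1]^2$.

PROOF OF THEOREM 3.2. All constants below depend only on $v$ and $D$. We may assume $N\ge v^2$. Put $s=\iota vN^{-1/2}$ and $\psi(t)=\mathbf E[Z_t^s]$. Since $A^s=e^{s\xi}$ with $\xi$ bounded and centered, and $B^2/A^2$ is bounded,

$$\mathbf E[A^s]=1-\frac{v^2}{2N}\operatorname{Var}(\xi)+O(N^{-3/2}),\qquad b(s)=b(0)+O(N^{-1/2}).\tag{13}$$

STEP 1. We first treat a Poisson number of patterns. Take $f=1$ in (11). By (3), (12), (13) and Proposition 3.5,

$$|\psi'-\gamma\psi|\le\kappa\,\mathbf E[\rho_t(|\delta_{1,2}|)]+\kappa N^{1/2}\,\mathbf E[\rho_t(\delta_{1,2}^2)]\le\kappa N^{-1/2}.$$

Again by (13),

$$\gamma=-\tfrac12sNr(1-q)-\tfrac12v^2\big(\alpha\operatorname{Var}(\xi)-qr\big)+O(N^{-1/2}),$$

so $\gamma$ has bounded real part. At $t=0$ the spins are independent, and a Taylor expansion, uniform in $r\le1$, gives

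$$\psi(0)=\mathbf E[e^{s\zeta}]^N=\exp\big(sN\mathbf E[\zeta]-\tfrac12v^2\operatorname{Var}(\zeta)\big)+O(N^{-1/2}).$$

Integrating $(e^{-\gamma t}\psi)'$, we conclude that

$$\psi(1)=e^\gamma\psi(0)+O(N^{-1/2})=e^{sN\Phi-\tau^2v^2/2}+O(N^{-1/2}).\tag{14}$$

STEP 2. It remains to return to exactly $M$ patterns. Let $\varphi_m=\mathbf E[Z_{N,m}^s]$, $\Delta_m=\varphi_{m+1}-\varphi_m$ and $p_m=P(\pi_1=m)$. Then $\psi(1)=\sum_mp_m\varphi_m$, so

$$\psi(1)-\varphi_M=\sum_{m\ge M}P(\pi_1>m)\Delta_m-\sum_{m<M}P(\pi_1\le m)\Delta_m.\tag{15}$$

The ratio $p_{m+1}/p_m$ decreases in $m$. Hence $p_{m+j}/p_m\le p_{M+j}/p_M$ for $m\ge M$ and $j\ge0$, while $p_{m-j}/p_m\le p_{M-j}/p_M$ for $0\le j\le m<M$. Summing over $j$ shows that each probability in (15) is at most $p_m/p_M$. By Stirling's bound, $1/p_M\le eM^{1/2}$.

Let $\rho_{N,m}$ be the Gibbs average for $H_{N,m}$. Apply (9) with $f=1$, and use (3), (13) and Proposition 3.5:

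$$|\Delta_m|\le\kappa\,\mathbf E\big[\rho_{N,m}\big(N^{-1}+N^{-1/2}|\delta_{1,2}|+\delta_{1,2}^2\big)\big]\le\kappa\big(N^{-1}+\mathbf E[\rho_{N,m}(\delta_{1,2}^2)]\big).$$

By (12) at $t=1$, it follows that $\sum_mp_m|\Delta_m|\le\kappa/N$. Therefore

$$|\psi(1)-\varphi_M|\le eM^{1/2}\sum_mp_m|\Delta_m|\le\kappa N^{-1/2}.$$

Since $\mathbf E[e^{\iota vY_N}]=e^{-sN\Phi}\varphi_M$, this bound and (14) prove (8). □
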